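# No Better than Chance: The Limits of Ranking Nodes by Betweenness Centrality in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for betweenness centrality (BC) are judged by the rank correlation between their output and the ground truth. Their guarantees, however, concern estimation error and say little about how most nodes are ordered. Whether a fast method can guarantee the ranking itself has remained open.

We prove that, under the Hitting Set conjecture, no truly subquadratic algorithm can guarantee a constant advantage over a *random* ranking, whether in Spearman's correlation, Kendall's $\tau$, or the overlap of top lists. This holds on sparse, unweighted, undirected graphs of diameter 3, even when almost all pairs of nodes differ in centrality by a polynomial factor. The key is a boosting framework that turns any weak ranker into a procedure for finding orthogonal vectors. We then determine exactly what is achievable. If centralities are well separated and a $\theta$ fraction of the nodes lie on polynomially many shortest paths, the best Spearman correlation that can be guaranteed in truly subquadratic time is $1-(1-\theta)^3$. On connected, well-separated graphs of maximum degree 3, a correlation close to $7/8$ takes $\tilde O(n^{3/2})$ time.

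## I. Introduction

Betweenness centrality scores a node by the shortest paths that pass through it, and the scores are mostly used to order the nodes. Computing this order with Brandes' algorithm [1] takes $O(mn)$ time, which is quadratic even on sparse networks.

Sampling methods [2]–[6] are much faster and have small additive error. Thai, Thai, Vu and Dinh [7] observed that this guarantee leaves most of the ranking undetermined, because most centralities are smaller than the error. They made Spearman's rank correlation the primary objective and designed SaPHyRa, which improves it greatly in experiments. They closed by asking for methods with provable guarantees on the ranking. *What rank correlation can be guaranteed in substantially less time than Brandes' algorithm?*

Known lower bounds [8], [9] do not answer this question. They hide a hard instance in the centrality of one node, while a ranking can misplace $n/1000$ nodes and still have correlation above $0.99$. They leave open a linear-time algorithm whose ranking is almost perfect on every graph.

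We show that no constant correlation can be guaranteed at all. The obstacle is not near-ties: it persists when the centralities are polynomially far apart. Our contributions are the following.

- **Hardness of beating chance.** Under the Hitting Set conjecture, no $O(n^{2-\gamma})$-time algorithm guarantees any constant dependence between its ranking and the ground truth, even on well-separated sparse graphs (Theorem 8). Ranking a random subset of $k=n^\kappa$ nodes with constant correlation needs $(kn)^{1-o(1)}$ time (Corollary 9). Without separation, the bound for Spearman's correlation already follows from SETH (Theorem 10).
- **A boosting framework.** A ranker that is slightly better than chance can recover hidden labels of a constant fraction of arbitrarily many items, from a number of label queries that does not depend on the number of items (Theorem 4).
- **The optimal correlation.** Suppose $\theta n$ nodes have unnormalized centrality at least $n^\beta$, where $0<\beta<1$. On well-separated graphs, a correlation arbitrarily close to $1-(1-\theta)^3$ is attainable in $\tilde O(mn^{1-\beta/2})$ time (Theorem 12). Under the same conjecture, no larger constant is attainable in truly subquadratic time (Theorem 14).

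The lower bounds are worst-case statements, so they are consistent with the good empirical results in [7].

**Organization.** Section II defines ranking quality and states the conjectures. Section III presents the boosting framework, and Section IV applies it to betweenness. Section V determines the optimal correlation. All proofs are in the Appendix.

**Related work.** Source sampling [2], path and pair sampling [3]–[6], and SaPHyRa [7] bound the estimation error. Some of them also guarantee the top few nodes. Rescaled estimators [10] and learned rankers [11] aim at the whole ranking and are evaluated empirically. We know of no earlier worst-case bound, upper or lower, on the rank correlation of a subquadratic method.

Under SETH, exact BC of one node requires quadratic time [8], and so does any finite-factor approximation in weighted graphs [9]. Our graphs adapt the vector–coordinate–vector layout of these reductions. Abboud, Vassilevska Williams and Wang [12] introduced the Hitting Set conjecture, and we borrow their idea of discarding a vector once an orthogonal partner is found. Fine-grained hardness against algorithms that may err on many instances is known for algebraic problems [13]. Those proofs use exact values, which a coarse ranking does not reveal.

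Our entropy argument is modeled on the analysis of decision trees as boosters by Kearns and Mansour [14]. In their setting the training items are labeled; in ours almost all labels are unknown. Our measure of dependence is the discrepancy of a permutation [15]. The main theorem is a fine-grained analogue of the approximation resistance of ordering problems [16], although the proofs are unrelated.

## II. Preliminaries

Let $G=(V,E)$ be undirected and unweighted, with $n$ nodes and $m$ edges. For distinct $s,t,v$ with $t$ reachable from $s$, let $g_v(s,t)$ be the fraction of shortest $s$–$t$ paths through $v$. Set $g_v(s,t)=0$ in all other cases. We use the unnormalized centrality
$$BC(v)=\sum_{(s,t)\in V\times V}g_v(s,t).$$
As usual, arithmetic on path counts has unit cost. The notation $\tilde O$ hides polylogarithmic factors.

### A. Ranking problem

A *ranking* is a bijection $\pi:V\to[n]$. The *ground truth* $\rho$ lists the nodes by nonincreasing centrality, with ties broken by any fixed rule.

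*Ranking quality.* Spearman's correlation is
$$r_s(\pi,\rho)=1-\frac{6\sum_v(\pi(v)-\rho(v))^2}{n^3-n}=\frac{12}{n^3-n}\sum_v\pi(v)\Big(\rho(v)-\frac{n+1}2\Big).\tag{1}$$
Our main lower bound concerns a weaker goal. For integers $0\le x,y\le n$, let
$$\Gamma(x,y)=\frac{|\{v:\pi(v)\le x,\ \rho(v)\le y\}|}{n}-\frac{xy}{n^2},\qquad \mathrm{dep}(\pi,\rho)=\max_{x,y}|\Gamma(x,y)|.$$
The *dependence* $\mathrm{dep}$ is small exactly when every reported top list meets every true top list about as much as a random list would.

**Lemma 1.**
- (a) $|r_s|\le12\,\mathrm{dep}$, and Kendall's coefficient satisfies $|\tau|\le8\,\mathrm{dep}+1/n$.
- (b) Changing $x$ or $y$ by one changes $\Gamma$ by at most $1/n$.
- (c) Deleting the same $o(n)$ nodes from both rankings changes $r_s$ and $\mathrm{dep}$ by $o(1)$.

*Separation.* Two nodes are *$\alpha$-close* if neither centrality exceeds $\alpha$ times the other.

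**Definition 1.** A graph is *$(\alpha,\xi)$-separated* if at most a $\xi$ fraction of its unordered node pairs are $\alpha$-close.

For large $\alpha$ and small $\xi$, even very crude multiplicative estimates of the centralities give an almost perfect ranking of such a graph.

### B. Hardness assumptions

Let $\mathcal A,\mathcal B$ be lists of $N$ vectors in $\{0,1\}^D$. A vector $b\in\mathcal B$ is a *partner* of $a\in\mathcal A$ if $\sum_ja_jb_j=0$. *Hitting Set* (HS) asks whether some $a$ has no partner. *Orthogonal Vectors* (OV) asks whether some $a$ has a partner.

The *HS conjecture* [12] states that there is no $\varepsilon>0$ such that, for every constant $C$, HS with $D\le C\log N$ has a randomized $O(N^{2-\varepsilon})$-time algorithm. The *OV conjecture* is the same statement for OV. It follows from randomized SETH [17] and also from the HS conjecture [12]. We use neither the 3SUM nor the APSP hypothesis, which were recently refuted [18].

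## III. Boosting a Weak Ranker by Entropy Splitting

### A. Direct reduction

It is easy to create, for each $a\in\mathcal A$, a node whose centrality reveals whether $a$ has a partner. This alone proves nothing about rank correlation. A ranker may ignore the one vector that decides the instance. It may also earn its correlation from nodes whose order we already know.

We therefore let the centrality encode *where* a partner lies. Such information can be verified, so vectors can be discarded safely. We also adapt the encoding to the data, so that any dependence between output and truth is new information.

### B. Splitting framework

Let $U$ be a finite set of items with hidden labels $f:U\to\{0,\dots,K\}$. A *query* reveals the label of one item. A *grading* is a nondecreasing map $\varphi:\{0,\dots,K\}\to\{0,\dots,Q\}$ with $\varphi(0)=0$. The *class* of item $a$ is $\varphi(f(a))$. For nonempty $X\subseteq U$, the pair $(X,\varphi)$ is *$\zeta$-balanced* if two independent uniform items of $X$ have the same class with probability at most $\zeta$.

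**Definition 2.** An *$(\eta,\zeta)$-weak ranker* receives $(X,\varphi)$ and returns a ranking $\pi$ of $X\times[R]$, where $R\ge1$ depends on $X$. If the input is $\zeta$-balanced, then $\mathbb E\,\mathrm{dep}(\pi,\rho)\ge\eta$ for some ranking $\rho$ that depends only on the input and lists the pairs $(a,i)$ by nonincreasing class of $a$.

Fix constants $0<\eta\le1$ and $0<\zeta\le\eta^4/64$, and set
$$Q=\lceil4/\zeta\rceil,\qquad T=\lceil(4/\zeta)\ln(K+1)\rceil .$$

**Algorithm 1 (Entropy splitting).** Start with the one-part partition $\{U\}$ and an empty list for each item. In each of $T$ stages, process every part $X$ present at the start of the stage as follows.

1. Draw $Q$ items of $X$ independently and uniformly, and query their labels $\ell_1,\dots,\ell_Q$. Add these labels to the list of every item of $X$.
2. Let $\varphi(\ell)=|\{j:\ell_j<\ell\}|$. Call the ranker on $(X,\varphi)$ to obtain $\pi$.
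3. Draw $x$ uniformly from $[\,|X|R\,]$, and for each $a\in X$ draw $i_a$ uniformly from $[R]$. Let $Z(a)=1$ if $\pi(a,i_a)\le x$ and $Z(a)=0$ otherwise. Split $X$ according to $Z$, dropping empty parts.

Return the lists.

For a part $X$, let $q_X$ be the probability that a uniform item of $X$ has its label among $\ell_1,\dots,\ell_Q$. Either this probability is noticeable, or the grading is likely to be balanced.

**Lemma 2.** The pair $(X,\varphi)$ in Step 2 fails to be $\zeta$-balanced with probability at most $\frac12+2q_X/\zeta$.

In the balanced case the split reveals information. Let $I_X$ be the mutual information, in nats, between $f(a)$ and $Z(a)$ for a uniform $a\in X$, with the function $Z$ held fixed.

**Lemma 3.** For each $\zeta$-balanced $(X,\varphi)$, we have $\mathbb E\,I_X\ge\zeta$.

### C. Correctness and Complexity

The labels have entropy at most $\ln(K+1)$, so the splits cannot be informative forever.

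**Theorem 4.** With an $(\eta,\zeta)$-weak ranker, Algorithm 1 makes $O(K^{3/\zeta})$ queries and ranker calls. Each list has at most $QT$ entries. In expectation, at least a $\zeta/8$ fraction of the items have their own label in their list.

## IV. Hardness of Ranking by Betweenness Centrality

### A. Probe graphs

Fix an HS instance and an integer $K\ge3$ with $D\le\sqrt K$. Divide $\mathcal B$ into buckets $1,\dots,K$, each of size at most $\lceil N/K\rceil$. The label $f(a)$ is the largest index of a bucket containing a partner of $a$, or $0$ if there is none. Call $a$ *light* if it has at most $K$ partners.

For nonempty $X\subseteq\mathcal A$ and a grading $\varphi$, let $R=\lceil NK^{3Q+2}/|X|\rceil$. The *probe graph* $G(X,\varphi)$ has the following nodes:

- two hubs $h,z$ and coordinate nodes $w_1,\dots,w_D$;
- for each $a\in X$, an *anchor* $u_a$ and $R$ *twins* $v_{a,1},\dots,v_{a,R}$;
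- for each $\ell\in[K]$ and each $b$ in bucket $\ell$, exactly $K^{3\varphi(\ell)}$ *copies* of $b$.

Its edges are as follows:

- $u_a$ is adjacent to its twins and to each $w_j$ with $a_j=1$;
- each copy of $b$ is adjacent to each $w_j$ with $b_j=1$;
- $h$ is adjacent to all other nodes except the anchors;
- $z$ is adjacent to all other nodes except the copies.

The graph can be built without knowing the labels. Write $|a|$ for the number of ones in $a$, and $n_0=|X|R$ for the number of twins.

**Lemma 5.** For every twin,
$$BC(v_{a,i})=\frac{2}{R+1+|a|}+\sum_{\text{copies }b\text{ of partners of }a}\frac{2}{R+1+|a|+|b|}.$$
This value is unchanged if a connected graph is attached by identifying one of its nodes with $z$.

**Lemma 6.** Suppose $K$ is sufficiently large.
- (a) The probe graph is connected and has diameter at most 3. Moreover, $n_0=\Theta(NK^{3Q+2})$, $n=(1+O(1/K))n_0$ and $m\le4n$.
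- (b) If all vectors of $X$ are light, every twin has centrality at most 1. A twin of a higher class has more than $K$ times the centrality of a twin of a lower class.

### B. From ranking to Hitting Set

An algorithm that orders the twins better than chance is thus a weak ranker. Algorithm 1 then tells us, for many vectors, a few buckets in which to look for a partner.

**Lemma 7.** Let $\eta_0,\gamma\in(0,1)$ and $0<\zeta\le\eta_0^4/64$ be constants. Set
$$Q=\lceil4/\zeta\rceil,\qquad \delta=\frac{\gamma}{2(3/\zeta+6Q+4)},\qquad K=\lceil N^\delta\rceil .$$
Then $n_0=O(N^{5/4})$. Suppose a randomized $O(n_0^{2-\gamma})$-time algorithm ranks the twins with expected dependence at least $\eta_0$ on their true order, whenever $N$ is large, $X$ consists of light vectors, and $(X,\varphi)$ is $\zeta$-balanced. Then HS with $D\le N^{\delta/2}$ can be solved in $O(N^{2-\delta/3})$ time with probability $1-O(1/N)$.

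### C. Main theorem

**Theorem 8.** Assume the HS conjecture. For all constants $\eta,\xi,\gamma\in(0,1)$ there is $c>0$ with the following property. No randomized $O(n^{2-\gamma})$-time algorithm outputs a ranking $\pi$ with
$$\mathbb E\,\mathrm{dep}(\pi,\rho)\ge\eta$$
on all sufficiently large, connected, $(n^c,\xi)$-separated graphs with at most $4n$ edges and diameter at most 3.

By Lemma 1(a), no such algorithm guarantees a positive constant value of $r_s$ or $\tau$, in expectation or with constant probability. Nor can it guarantee to list $1\%$ of the nodes that contain $2\%$ of the true top $1\%$.

The experiments in [7] rank uniformly random subsets. In that setting, essentially linear time per target is necessary.

**Corollary 9.** Assume the HS conjecture, fix $\eta,\xi,\gamma,\kappa\in(0,1)$, and let $k=\lfloor n^\kappa\rfloor$. For some $c>0$, no $O((kn)^{1-\gamma})$-time algorithm ranks a uniformly random $k$-subset with expected Spearman correlation at least $\eta$ on all graphs of the kind in Theorem 8.

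If near-ties are allowed, a weaker assumption suffices for Spearman's correlation. One orthogonal pair can then reverse almost the entire ranking.

**Theorem 10.** Assume the OV conjecture. For all constants $\eta,\gamma\in(0,1)$, no randomized $O(n^{2-\gamma})$-time algorithm achieves $\mathbb E\,r_s\ge\eta$ on all sufficiently large connected graphs with at most $4n$ edges.

## V. The Optimal Rank Correlation

Almost every node of a probe graph has centrality at most 1. We now show that such nodes are the only obstacle on separated graphs. Call $v$ *$\lambda$-visible* if $BC(v)\ge\lambda$.

### A. Ranking the visible nodes

We estimate centralities by sampling sources and destinations and subtracting their overlap. This is the standard two-way decomposition of a double sum [19], and its sampling rate is the one known for sublinear edge counting [20], [21]. We use it only as a tool.

**Lemma 11.** For constant $\varepsilon\in(0,1)$ and $1\le\lambda\le n^2$, one can compute estimates $\widetilde{BC}$ in $\tilde O((m+n)n/\sqrt\lambda)$ time such that, with probability at least $1-1/n$, every $v$ satisfies
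$$|\widetilde{BC}(v)-BC(v)|\le\varepsilon\max\{BC(v),\lambda\}.$$

**Algorithm 2.** Given $\theta,\lambda$ and a constant $\alpha>1$, apply Lemma 11 with $\varepsilon=(1-1/\alpha)/2$. Output the $\lceil\theta n\rceil$ nodes with the largest estimates in sorted order, followed by the other nodes in uniformly random order.

### B. Correctness and Complexity

**Theorem 12.** On an $(\alpha,\xi)$-separated graph with at least $\theta n$ $\lambda$-visible nodes, Algorithm 2 takes $\tilde O((m+n)n/\sqrt\lambda)$ time and achieves
$$\mathbb E\,r_s\ge1-(1-\theta)^3-6\xi-2/n.$$

Low-degree networks always have many visible nodes. Hence Theorem 8 cannot hold for graphs of any fixed maximum degree, unless one allows $\eta$ to depend on that degree.

**Corollary 13.** Fix $\Delta\ge3$ and $\alpha>1$. On connected $(\alpha,\xi)$-separated graphs of maximum degree at most $\Delta$, an $\tilde O(n^{3/2})$-time algorithm achieves
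$$\mathbb E\,r_s\ge1-\Big(\frac{\Delta-2}{\Delta-1}\Big)^3-6\xi-o(1).$$

The main term is $7/8$ for $\Delta=3$ and $19/27$ for $\Delta=4$. In terms of $\theta$, Algorithm 2 is optimal as $\xi\to0$.

**Theorem 14.** Assume the HS conjecture. For all constants $\theta\in[0,1)$ and $\beta,\eta,\xi,\gamma\in(0,1)$ there is $c>0$ with the following property. No randomized $O(n^{2-\gamma})$-time algorithm achieves
$$\mathbb E\,r_s\ge1-(1-\theta)^3+\eta$$
on all sufficiently large, connected, $(n^c,\xi)$-separated graphs with at most $4n$ edges and at least $\theta n$ $n^\beta$-visible nodes.

## VI. Conclusion

Under the HS conjecture, the best worst-case strategy in truly subquadratic time is to sort the visible nodes and order the others at random. Any stronger guarantee on rank correlation must use further structure of the network. Two questions remain open: whether Theorem 8 follows from SETH alone, and what the optimal correlation is for each fixed maximum degree.

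## Appendix: Proofs

### Proof of Lemma 1

(a) Summing the definition of $\Gamma$ over $x,y\in[n]$ gives
$$\sum_v\pi(v)\rho(v)=\frac{n(n+1)^2}4+n\sum_{x,y}\Gamma(x,y).$$
Hence $r_s=12\sum_{x,y}\Gamma(x,y)/(n^2-1)$. Since $\Gamma$ vanishes when $x=n$ or $y=n$, we get $|r_s|\le12\,\mathrm{dep}$.

The number of concordant pairs is
$$\sum_v\Big(n\Gamma(\pi(v),\rho(v))+\frac{\pi(v)\rho(v)}n-1\Big).$$
By the first identity, this differs from $(n-1)^2/4$ by at most $2n(n-1)\,\mathrm{dep}$. Multiplying by $4/(n(n-1))$ and subtracting 1 gives the bound on $\tau$.

(b) Increasing $x$ by one changes $\Gamma$ by $1/n-y/n^2$ or by $-y/n^2$. The case of $y$ is symmetric.

(c) Delete $e=o(n)$ nodes. Each remaining normalized rank changes by $O(e/n)$, and
$$r_s=\frac{12}n\sum_v\frac{\pi(v)}n\cdot\frac{\rho(v)}n-3+O(1/n).\tag{2}$$
This proves the claim for $r_s$. Every old top list becomes a new top list, and every new top list arises in this way. Each list, and each intersection of two lists, loses at most $e$ nodes. This proves the claim for $\mathrm{dep}$. ∎

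### Proof of Lemma 2

Draw two more independent uniform items $a,a'\in X$. Sort all $Q+2$ draws by label, breaking ties at random. By symmetry, $a$ and $a'$ are consecutive with probability $2/(Q+2)\le\zeta/2$.

Otherwise some sampled label lies between them, say $f(a)\le\ell_j\le f(a')$. If $\ell_j<f(a')$, their classes differ. So they can share a class only if one of their labels was sampled, which has probability at most $2q_X$.

The probability of a shared class, averaged over $\varphi$, is therefore at most $\zeta/2+2q_X$. Markov's inequality completes the proof. ∎

### Proof of Lemma 3

Let $n_0=|X|R$. Fix $\pi$, and suppose that $\nu=\mathrm{dep}(\pi,\rho)>0$ is attained at $(x^*,y^*)$. Since $\Gamma(0,y^*)=0$, Lemma 1(b) gives $x^*\ge\nu n_0$. It also gives $|\Gamma(x,y^*)|\ge\nu/2$ for all integers $x\in[x^*-\nu n_0/2,\,x^*]$. There are at least $\nu n_0/2$ such integers. Averaging over $x$ and then over $\pi$,
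$$\mathbb E\max_y|\Gamma(x,y)|\ge\mathbb E\,\nu^2/4\ge\eta^2/4.$$

By balance, each class contains at most a $\sqrt\zeta\le\eta^2/8$ fraction of $X$. Call $y$ a *boundary* if the top $y$ elements of $\rho$ form a union of classes. Moving $y$ to a boundary changes $\Gamma$ by at most $\sqrt\zeta$. Hence
$$\mathbb E\max_{y\text{ boundary}}|\Gamma(x,y)|\ge\eta^2/8.$$

Fix $\pi$, $x$ and a maximizing boundary $y$. Let $F\subseteq X$ consist of the items above this boundary, so $y=|F|R$. Membership in $F$ depends only on the label. Define
$$C=\frac1{|X|}\sum_{a\in X}Z(a)\Big(\mathbf 1[a\in F]-\frac{|F|}{|X|}\Big).$$
This is the covariance of $Z$ and $\mathbf 1_F$. Its expectation over the choices $i_a$ is exactly $\Gamma(x,y)$.

The joint law of $(f(a),Z(a))$ has total variation distance at least $|C|$ from the product of its marginals. Pinsker's inequality gives $I_X\ge2C^2$. By Jensen's inequality,
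$$\mathbb E\,I_X\ge2(\eta^2/8)^2\ge\zeta.\qquad∎$$

### Proof of Theorem 4

The algorithm processes fewer than $2^T=O(K^{3/\zeta})$ parts. Each uses $Q$ queries and one ranker call. The bound on list sizes is immediate.

Let $H_t$ be the entropy of the label of a uniform item of $U$, conditioned on its part after stage $t$. Then $H_0\le\ln(K+1)$, $H_T\ge0$, and
$$H_{t-1}-H_t=\sum_X\frac{|X|}{|U|}I_X,$$
where the sum is over the parts processed in stage $t$. Always $I_X\ge0$. Conditioned on the earlier stages, Lemmas 2 and 3 give
$$\mathbb E\,I_X\ge\zeta\Big(\frac12-\frac{2q_X}\zeta\Big)=\frac\zeta2-2q_X.$$

Let $q_t$ be the expected fraction of items that receive their own label in stage $t$. Taking expectations and summing over the stages,
$$\frac{T\zeta}4\ge\ln(K+1)\ge\frac{T\zeta}2-2\sum_{t=1}^Tq_t.$$
Thus some $q_t$ is at least $\zeta/8$. ∎

### Proof of Lemma 5

The neighbors of $v=v_{a,i}$ are $u_a,h,z$. The only nonadjacent pair among them is $\{u_a,h\}$. So every shortest path through $v$, in one of its two directions, contains $u_a,v,h$ consecutively. Its endpoints $s,t$ then satisfy
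$$d(s,h)=d(s,u_a)+2,\qquad d(u_a,t)=2+d(h,t).$$

Every node is within distance 2 of $h$, so $s=u_a$. Every node other than a copy is within distance 2 of $u_a$, through $z$. A copy of $b$ is at distance 2 from $u_a$ if $a$ and $b$ share a coordinate, and at distance 3 otherwise. Hence $t$ is $h$ or a copy of a partner of $a$.

The common neighbors of $u_a$ and $h$ are the $R$ twins, $z$, and $|a|$ coordinate nodes. A shortest path from $u_a$ to a copy of a partner $b$ either passes through $h$, in $R+1+|a|$ ways, or has the form $u_a,z,w_j,b$, in $|b|$ ways. For each such $t$, exactly one shortest path uses $v$. Counting both directions gives the formula.

A node attached behind $z$ is equidistant from $u_a$ and $h$, so it is not an endpoint of a shortest path through $v$. Shortest paths between old nodes do not enter the attached graph. ∎

### Proof of Lemma 6

(a) Every node other than a copy is within distance 1 of $z$, and every copy is adjacent to $h$. So the diameter is at most 3. We have $NK^{3Q+2}\le n_0\le2NK^{3Q+2}$. There are $O(NK^{3Q})$ other nodes, and $O(NK^{3Q+1})$ edges not incident to twins. Each twin has degree 3. The size bounds follow.

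(b) Let $a$ have class $i$, and let $W$ be the number of copies of its partners. Since $\varphi$ is nondecreasing and $a$ is light,
$$K^{3i}\le1+W\le(K+1)K^{3i}.$$
This also holds when $f(a)=0$, because then $i=0$. Since $R\ge K^{3Q+2}\ge2D+1$, all denominators in Lemma 5 lie in $[R,2R]$. So the twins of $a$ have centrality in
$$\big[K^{3i}/R,\ 2(K+1)K^{3i}/R\big].$$
Both claims follow from $2(K+1)<K^2$. ∎

### Proof of Lemma 7

Since $\delta(3Q+2)\le1/4$, we have $n_0=O(N^{5/4})$.

*Algorithm.* Test each $a\in\mathcal A$ against $\lceil2N\ln N/K\rceil$ random vectors of $\mathcal B$, and discard $a$ if a partner is found. Let $U$ be the set of remaining vectors. A vector that is not light survives with probability at most $N^{-2}$. So all of $U$ is light with probability at least $1-1/N$.

Now perform up to $\lceil16\ln N/\zeta\rceil$ rounds, stopping if $U$ becomes empty. Each round has three steps.

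1. Run Algorithm 1 on $U$. Answer each query by scanning $\mathcal B$. Answer each ranker call by running the assumed algorithm on $G(X,\varphi)$. If it exceeds its time bound or returns no ranking, use an arbitrary ranking.
2. If a queried vector had label 0, report that it has no partner and stop.
3. For each $a\in U$, scan the buckets in its list. Discard $a$ if a partner is found.

If $U$ becomes empty, report that every vector has a partner. Any reported answer is correct.

*Success probability.* Suppose all of $U$ is light. By Lemma 6(b), the true order of the twins is sorted by class. The ranker is therefore $(\eta_0,\zeta)$-weak.

If the list of $a$ contains $f(a)$, then either the algorithm stops in Step 2 or $a$ is discarded in Step 3. Count $U$ as empty once an answer is reported. By Theorem 4, each round multiplies $\mathbb E|U|$ by at most $1-\zeta/8$. After the last round $\mathbb E|U|\le1/N$. So an answer is reported with probability $1-O(1/N)$.

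*Running time.* The initial tests and all bucket scans take $\tilde O(N^2D/K)=\tilde O(N^{2-\delta/2})$ time. A query takes $O(ND)$ time. A ranker call, including the construction of the graph, takes $O(N^{2-\gamma}K^{6Q+4})$ time. There are $\tilde O(K^{3/\zeta})$ queries and calls. By the choice of $\delta$, they cost $\tilde O(N^{2-\gamma/2})$ in total. The sum is $O(N^{2-\delta/3})$. ∎

### Proof of Theorem 8

Set $\eta_0=\eta/2$ and $\zeta=\min\{\eta_0^4/64,\xi/2\}$. Take $\delta$ from Lemma 7 and let $c=\delta/2$. For large $N$, a probe graph has $n\le N^2$, and hence $n^c\le K$.

Consider a $\zeta$-balanced probe graph of light vectors. By Lemma 6, an $n^c$-close pair either contains one of the $o(n)$ non-twins or consists of two twins of one class. Such pairs form a fraction at most $\zeta+o(1)\le\xi$. So the graph satisfies all conditions of the theorem.

Run the supposed algorithm and restrict its ranking to the twins. By Lemma 1(c), the expected dependence is at least $\eta-o(1)\ge\eta_0$. Lemma 7 now contradicts the HS conjecture. ∎

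### Proof of Corollary 9

Randomly form $\lfloor n/k\rfloor$ disjoint blocks of $k$ nodes, and run the supposed algorithm on each. This takes $O(n^{2-\gamma})$ time. Sort the nodes by their reported rank within their block, and put the $o(n)$ leftover nodes last. Call the result $\pi$.

For $v$ in block $A$, let $\pi_A(v)$ and $\rho_A(v)$ be its reported and true ranks in $A$. By construction, $|\pi(v)/n-\pi_A(v)/k|=o(1)$. Also, $\rho_A(v)-1$ is hypergeometric, so
$$\mathbb E\,|\rho(v)/n-\rho_A(v)/k|=O(k^{-1/2}).$$
Applying (2) to $V$ and to each block gives $\mathbb E\,r_s(\pi,\rho)\ge\eta-o(1)$. By Lemma 1(a), $\mathbb E\,\mathrm{dep}\ge\eta/13$ for large $n$. This contradicts Theorem 8. ∎

### Proof of Theorem 10

Take an OV instance with $D=O(\log N)$ and $Y$ orthogonal pairs. We may assume that neither list contains the zero vector. Let $L=\lceil\log N\rceil$ and $R=NDL^2$. Let $\mathcal A'$ be $\mathcal A$ together with the all-ones vector. For $i\in[L]$, let $\mathcal B_i$ consist of $2i$ copies of $\mathcal B$, padded with all-ones vectors to size $2LN+L+1-i$. Then $\mathcal A'\times\mathcal B_i$ contains $2iY$ orthogonal pairs.

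*Construction.* Build a separate block for each $i$. It has nodes $x,y$, a node for each vector of $\mathcal A'$ and of $\mathcal B_i$, and an edge $w_jw_j'$ for each coordinate $j$.

- Join each $a\in\mathcal A'$ to $x$ and to each $w_j$ with $a_j=1$.
- Join each $b\in\mathcal B_i$ to $y$ and to each $w'_j$ with $b_j=1$.
- Add $R$ twins, each adjacent to $x$ and $y$.

Finally, add one node $z$ adjacent to the nodes $x,y$ of every block. The graph is connected, $n=\tilde O(N)$, $m\le4n$ for large $N$, and all but $o(n)$ nodes are twins.

*Centralities.* Consider a twin $v$ of block $i$. The nodes $s$ with $d(s,y)=d(s,x)+2$ are exactly $x$ and the nodes of $\mathcal A'$ in this block. Indeed, the all-ones vectors put each coordinate node at distance 2 or 3 from both $x$ and $y$. Twins, $z$ and the other blocks are equidistant from $x$ and $y$. Symmetrically, the other endpoint of a shortest path through $v$ is $y$ or a node of $\mathcal B_i$.

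A non-orthogonal pair $(a,b)$ is at distance 3 and avoids $v$. Every other such pair of endpoints has exactly $R+1$ shortest paths, one through each twin of the block and one through $z$. Therefore
$$BC(v)=\frac2{R+1}\big(1+|\mathcal A'|+|\mathcal B_i|+2iY\big)=C_0+\frac{2i(2Y-1)}{R+1},$$
where $C_0$ does not depend on $i$.

*Decision.* This value decreases with $i$ if $Y=0$ and increases with $i$ if $Y\ge1$. Let $\rho_0$ list the twins by increasing $i$, followed by the other nodes. Each block has $o(n)$ nodes. So for every ranking $\pi$,
$$r_s(\pi,\rho)=\pm\,r_s(\pi,\rho_0)+o(1),$$
with the plus sign exactly when $Y=0$. The sign of the average of $r_s(\pi,\rho_0)$ over $O(1/\eta^2)$ independent runs decides OV with probability at least $2/3$. The total time is $\tilde O(N^{2-\gamma})$. ∎

### Proof of Lemma 11

Let $p=\min\{1,3/(\varepsilon\sqrt\lambda)\}$. Form independent sets $S,S'$, each containing every node independently with probability $p$. Define
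$$Z_v=\frac1p\sum_{s\in S,\,t\in V}g_v(s,t)+\frac1p\sum_{s\in V,\,t\in S'}g_v(s,t)-\frac1{p^2}\sum_{s\in S,\,t\in S'}g_v(s,t).$$

For a source $s$ and a destination set $W$, let $F(v)=\sum_{t\in W}g_v(s,t)$. Let $\sigma_{sv}$ be the number of shortest $s$–$v$ paths. For $v\ne s$, Brandes' recurrence [1] reads
$$F(v)=\sum_u\frac{\sigma_{sv}}{\sigma_{su}}\big(\mathbf 1[u\in W]+F(u)\big),$$
where $u$ ranges over the successors of $v$ in the shortest-path DAG of $s$. This takes $O(m+n)$ time for all $v$. Since $g_v$ is symmetric, all $Z_v$ can be computed in $O((m+n)(1+|S|+|S'|))$ time.

The error is
$$Z_v-BC(v)=-\sum_{s,t}g_v(s,t)\Big(1-\frac{\mathbf 1[s\in S]}p\Big)\Big(1-\frac{\mathbf 1[t\in S']}p\Big).$$
The terms have mean zero and are pairwise uncorrelated. Since $0\le g_v\le1$,
$$\operatorname{Var}Z_v\le(1/p-1)^2BC(v)\le\varepsilon^2\lambda\,BC(v)/9.$$
By Chebyshev's inequality, $Z_v$ misses the required accuracy with probability at most $1/9$.

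If $|S|+|S'|>18np$, which has probability at most $1/9$, return zeros instead. Each trial is then accurate for $v$ with probability at least $7/9$. The median of $O(\log n)$ trials is accurate for all nodes with probability at least $1-1/n$. ∎

### Proof of Theorem 12

Let $k=\lceil\theta n\rceil$ and $w=n-k$. Define $\psi(i)=i$ for $i\le k$ and $\psi(i)=(k+1+n)/2$ for $i>k$. Replacing the last $w$ ranks by their mean gives
$$\sum_{i=1}^n\psi(i)\Big(i-\frac{n+1}2\Big)=\frac{(n^3-n)-(w^3-w)}{12}.\tag{3}$$

Condition on estimates that satisfy Lemma 11, and let $\pi^*$ be their sorted order. The expected output rank of $v$ is $e(v)=\psi(\pi^*(v))$. Call a pair $\{u,v\}$ *bad* if it can be named so that $e(v)<e(u)$ and $\rho(v)>\rho(u)$. Since $\rho(v)-\frac{n+1}2=\frac12\sum_u\operatorname{sgn}(\rho(v)-\rho(u))$,
$$\sum_ve(v)\Big(\rho(v)-\frac{n+1}2\Big)=\frac12\sum_{\{u,v\}}|e(u)-e(v)|-\sum_{\{u,v\}\text{ bad}}|e(u)-e(v)|.$$
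The first term on the right does not depend on $\pi^*$. Taking $\pi^*=\rho$ shows that it equals (3).

We claim that every bad pair is $\alpha$-close. In such a pair, $v$ is among the top $k$ estimates, $\widetilde{BC}(v)\ge\widetilde{BC}(u)$, and $BC(v)\le BC(u)$. Let $M=\max\{BC(u),\lambda\}$. Then $\widetilde{BC}(v)\ge(1-\varepsilon)M$. If $M=BC(u)$, this follows by comparison with $u$. Otherwise it holds because at least $k$ nodes have estimates at least $(1-\varepsilon)\lambda$. Also $\widetilde{BC}(v)\le BC(v)+\varepsilon M$. Hence $BC(v)\ge(1-2\varepsilon)M\ge BC(u)/\alpha$, as claimed.

So there are at most $\xi\binom n2$ bad pairs, and each contributes at most $n$. By (1), the conditional expectation of $r_s$ is at least
$$1-\frac{w^3-w}{n^3-n}-6\xi\ge1-(1-\theta)^3-6\xi.$$
The failure event of Lemma 11 costs at most $2/n$. ∎

### Proof of Corollary 13

Let $B'(v)=\sum_s\sum_{t\text{ adjacent to }v}g_v(s,t)$, so $B'(v)\le BC(v)$. For $s\ne v$, some neighbor of $v$ is closer to $s$ than $v$ is. Hence $B'(v)\le(\Delta-1)n$.

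Every shortest path of length at least 2 has exactly one last inner node. Therefore
$$\sum_vB'(v)=n(n-1)-2m\ge n(n-1-\Delta).$$
If $k$ nodes are $\lambda$-visible, the left side is at most $k(\Delta-1)n+n\lambda$. Thus $k\ge(n-1-\Delta-\lambda)/(\Delta-1)$. Apply Theorem 12 with $\lambda=n/\log n$ and $\theta=(1-o(1))/(\Delta-1)$. ∎

### Proof of Theorem 14

The case $\theta=0$ follows from Theorem 8 and Lemma 1(a). Let $\theta>0$. Set $\eta_0=\eta/13$, $\zeta=\min\{\eta_0^4/64,\xi/2\}$ and $L=\lceil4/\xi\rceil$, and take $\delta$ from Lemma 7. We use the supposed algorithm to rank the twins of a $\zeta$-balanced probe graph of light vectors.

*Adding visible nodes.* For $j\in[L]$, let $\beta_j=\beta+j(1-\beta)/(L+1)$ and $M_j=\lceil n_0^{\beta_j}\rceil$. Add a node $y_j$ with $M_j-1$ pendant leaves. Let $n_1=(1+o(1))n_0$ be the number of nodes so far. For each $j$, add
$$R'=\Big\lceil\frac{\theta n_1}{(1-\theta)L}\Big\rceil$$
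*fillers*, each adjacent to $z$ and $y_j$.

The new graph is connected and has $n=O(n_0)$ nodes and at most $4n$ edges. The number of fillers is at least $\theta n$ and equals $(\theta+o(1))n$. All but $o(n)$ nodes are twins or fillers.

By Lemmas 5 and 6, the twins keep their centralities, which are at most 1. A filler of group $j$ carries a $1/R'$ share of the shortest paths between $y_j$ or its leaves and the nodes outside the group, and no other shortest paths. Its centrality is
$$2M_j(n-R'-M_j)/R'=\Theta(n^{\beta_j}).$$
So for large $n$ all fillers are $n^\beta$-visible.

Take $c=\min\{\delta/2,\ \beta,\ (1-\beta)/(2L+2)\}$. Among twins and fillers, only twins of one class or fillers of one group can be $n^c$-close. The fraction of close pairs is at most $\zeta+1/L+o(1)\le\xi$. The supposed guarantee therefore applies.

*Extracting a weak ranker.* Delete all nodes other than twins and fillers from both rankings. This changes $r_s$ by $o(1)$. Reuse $n,\pi,\rho$ for the result. The fillers now hold true ranks $1,\dots,k$, and the $w=n_0$ twins hold the rest.

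Let $\pi',\rho'$ be the induced rankings of the twins, and let $\Gamma'$ be their discrepancy function. With $\psi$ as in (3),
$$\sum_v\pi(v)\Big(\rho(v)-\tfrac{n+1}2\Big)=\sum_v\pi(v)\Big(\psi(\rho(v))-\tfrac{n+1}2\Big)+\sum_{v\text{ twin}}\pi(v)\Big(\rho'(v)-\tfrac{w+1}2\Big).$$

By the rearrangement inequality, the first sum on the right is at most $\sum_ii\,(\psi(i)-\frac{n+1}2)$. This equals (3), because $\sum_i\psi(i)=\sum_ii$.

On the twins, $\pi$ is an increasing function of $\pi'$. So there are $\omega_x\ge0$ with $\sum_x\omega_x\le n$ such that
$$\pi(v)=n-\sum_{x=1}^w\omega_x\mathbf 1[\pi'(v)\le x].$$
We also have
$$\frac{w+1}2-\rho'(v)=\sum_{y=1}^w\Big(\mathbf 1[\rho'(v)\le y]-\frac yw\Big).$$
Hence the second sum equals $w\sum_{x,y}\omega_x\Gamma'(x,y)$, which is at most $nw^2\,\mathrm{dep}(\pi',\rho')$.

Substituting both bounds in (1) gives
$$r_s\le1-(1-\theta)^3+12\,\mathrm{dep}(\pi',\rho')+o(1).$$
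The supposed guarantee thus implies $\mathbb E\,\mathrm{dep}(\pi',\rho')\ge\eta_0$ for large $N$. Lemma 7 contradicts the HS conjecture. ∎

## References

[1] U. Brandes, "A faster algorithm for betweenness centrality," *J. Math. Sociol.*, 2001.

[2] U. Brandes and C. Pich, "Centrality estimation in large networks," *Int. J. Bifurcation and Chaos*, 2007.

[3] M. Riondato and E. M. Kornaropoulos, "Fast approximation of betweenness centrality through sampling," *Data Min. Knowl. Discov.*, 2016.

[4] M. Riondato and E. Upfal, "ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages," arXiv:1602.05866.

[5] M. Borassi and E. Natale, "KADABRA is an adaptive algorithm for betweenness via random approximation," arXiv:1604.08553.

[6] L. Pellegrina and F. Vandin, "SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds," arXiv:2106.03462.

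[7] P. Thai, M. T. Thai, T. Vu and T. Dinh, "SaPHyRa: A learning theory approach to ranking nodes in large networks," arXiv:2203.01746.

[8] M. Borassi, P. Crescenzi and M. Habib, "Into the square: On the complexity of quadratic-time solvable problems," arXiv:1407.4972.

[9] A. Abboud, F. Grandoni and V. Vassilevska Williams, "Subcubic equivalences between graph centrality problems, APSP, and diameter," *ACM Trans. Algorithms*, 2023.

[10] R. Geisberger, P. Sanders and D. Schultes, "Better approximation of betweenness centrality," *ALENEX*, 2008.

[11] J. Dachille et al., "Degree-mass message passing for betweenness ranking in directed and undirected networks," arXiv:2602.09716.

[12] A. Abboud, V. Vassilevska Williams and J. Wang, "Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs," *SODA*, 2016.

[13] M. Ball, A. Rosen, M. Sabin and P. N. Vasudevan, "Average-case fine-grained hardness," *STOC*, 2017.

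[14] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, 1999.

[15] J. N. Cooper, "Quasirandom permutations," *J. Combin. Theory Ser. A*, 2004.

[16] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar, "Beating the random ordering is hard: Every ordering CSP is approximation resistant," *SIAM J. Comput.*, 2011.

[17] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theor. Comput. Sci.*, 2005.

[18] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

[19] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 1948.

[20] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, 2006.

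[21] J. Tětek and M. Thorup, "Edge sampling and graph parameter estimation via vertex neighborhood accesses," arXiv:2107.03821.
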